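# A Convergent Hierarchy of Gibbs Bounds for Finite-Horizon Control with Gaussian Sensor Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The free energy bound of Pacelli and Theodorou limits the performance of every output-feedback controller, but it can miss the optimal cost by an unbounded factor, even on a scalar LQG problem. For finite-horizon problems with additive Gaussian sensor noise, we strengthen it by adding to the cost explicit terms that have mean zero under every controller. This gives a nondecreasing sequence of finitely parametrized bounds, each at least as large as their self-consistent bound. For any finite information budget, the sequence converges to the optimal cost, provided that the open-loop rollouts are almost surely continuous and the controls are bounded or coercively penalized. Hybrid dynamics, unbounded costs and arbitrary process noise are allowed. If the controls and rollouts are bounded and the rollouts are Lipschitz in mean, the error at frequency cutoff $k$ is $O(1/k)$ regardless of the state dimension, although the number of parameters is exponential in the horizon. For Gaussian process noise, smooth rollouts of polynomial growth and bounded controls, semidefinite programs also reach the optimal cost in the limit, with no convexity assumption. With unconstrained, quadratically penalized controls, a degree-two certificate is exact for LQG problems, and its nonlinear counterpart has relative error $O(\varepsilon^2)$ on smooth nondegenerate tracking problems with Gaussian noise of size $\varepsilon$.

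## I. Introduction

Choosing a sensor requires knowing what the best controller could do with it. Simulating one controller bounds the optimal cost $J^\star$ from above. Ruling out a specification takes a lower bound, and every specification between the two bounds stays undecided.

Many general lower bounds come from information theory. Bania [1] bounded the benefit of feedback by a function of mutual information, and Majumdar, Mei and Pacelli [2] derived limits from a generalized Fano inequality. Pacelli and Theodorou [3] used the Gibbs variational principle to obtain a task-relevant free energy (TRFE) bound for unbounded costs and continuous controls. They sharpened it by a fixed-point argument. When the communication link can be designed, directed information describes the trade-off between rate and cost [4], [5]. For a fixed sensor, however, the amount of information does not say what the information is about. Section VI shows that a bound which knows only this amount cannot guarantee any fixed fraction of $J^\star$.

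A second line of work relaxes the information constraint and charges a zero-mean penalty for violating it [6]–[8]. The penalty can be optimized over a linear family [9]. Under partial observation, penalties have been built from the belief state [10], [11], and the gap vanishes if the exact value function is supplied. Sum-of-squares (SOS) bounds are available for quantum systems with a finite-dimensional filter [12], and the recent paper [13] proves convergence results for moment-SOS relaxations of partially observed problems with polynomial data. Neither penalties nor SOS relaxations are new here. We construct explicit penalties that make the Gibbs bound exact in the limit, without a value function, a filter recursion or polynomial data. For the model of [3], the results are as follows.

1. **A corrected free energy bound** (Theorem 1) contains Theorems 1 and 2(iii) of [3] as the case of zero correction, and needs no further hypothesis.
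2. **Convergence to $J^\star$** (Theorem 2) holds along a fixed sequence of finite-dimensional correction spaces, for almost surely continuous rollouts and bounded or coercively penalized controls. For bounded data that are Lipschitz in mean, the error is $O(1/k)$ (Theorem 3).
3. **Certification without convexity** (Theorem 4) is achieved by convergent semidefinite programs, for Gaussian process noise, smooth rollouts of polynomial growth and bounded controls.
4. **Accuracy at the lowest degree** (Theorem 5) holds for Gaussian noise and unconstrained, quadratically penalized controls. The gap is zero for LQG problems and of relative order $\varepsilon^2$ for smooth nondegenerate small-noise tracking.

Section VI compares the bounds analytically, including on both examples of [3].

## II. Problem Formulation

Consider the system
$$x_{t+1}=f(x_t,u_t,w_t),\qquad y_t=h(x_t)+v_t, \tag{1}$$
over times $t=0,\dots,T$, with controls in a closed set $\mathbb U\subseteq\mathbb R^m$. A random vector $\xi\in\mathbb R^d$ with arbitrary law $P_w$ determines $x_0$ and the process noise. The $v_t$ are independent $\mathcal N(0,I_p)$ vectors, independent of $\xi$. Any positive definite sensor covariance can be absorbed into $h$. Stage costs $c_t(x,u)$ take values in $[0,\infty)$, and all data are Borel.

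Symbols without a time index denote whole sequences. We put $z=(\xi,v)$ and $\bar p=p(T+1)$. Running (1) in open loop defines the *rollout*
$$J(\xi,u)=\sum_{t=0}^Tc_t(x_t,u_t),\qquad H_t(\xi,u)=h(x_t).$$
Note that $H_t$ depends on $u$ only through $u_{0:t-1}$. Unless stated otherwise, $(\xi,v,u)$ are free variables and $y$ stands for $H(\xi,u)+v$.

A controller $\pi$ is a sequence of Borel maps $u_t=\pi_t(y_{0:t})$. Its cost is $\mathbb J[\pi]=\mathbb E_\pi J$, and
$$J^\star=\inf_\pi\mathbb J[\pi].$$
We assume that some open-loop sequence has finite expected cost.

**Definition 1 (Budget).** A *budget* is a nondecreasing function $\bar I:[0,\infty)\to[0,\infty)$ such that the mutual informations satisfy $\sum_t\mathbb I_\pi[x_t;y_t]\le\bar I(c)$ whenever $\mathbb J[\pi]\le c$.

The uniform budgets and the cost-information certificates of [3] are both of this form. A budget is fixed in Sections III and IV.

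Write $o_t=(y_{0:t},u_{0:t})$ for the history, with $o_{-1}$ empty, and set
$$L_t(\xi,o_t)=\exp\Big(-\tfrac12\sum_{s\le t}|y_s-H_s(\xi,u)|^2\Big),\qquad Z_t(o_t)=\mathbb E_\xi L_t\in(0,1].$$
Under every controller, including randomized ones, the conditional law of $\xi$ given $o_t$ is
$$P_t(d\xi\mid o_t)=L_t(\xi,o_t)\,P_w(d\xi)/Z_t(o_t), \tag{2}$$
because the controller's kernels cancel in Bayes' rule.

## III. Corrected Free Energy Bound

For a function $\ell$ of $\xi$ and $\beta>0$, let $\mathbb F_\beta[\ell]=-\beta^{-1}\log\mathbb E_\xi e^{-\beta\ell}$. Write $\mathbb D$ for relative entropy. The Gibbs variational principle states that
$$\mathbb E_P\,\ell\ \ge\ \mathbb F_\beta[\ell]-\beta^{-1}\mathbb D[P\|P_w] \tag{GVP}$$
whenever $\mathbb D[P\|P_w]$ and $\mathbb E_P\ell^+$ are finite. If $\ell$ is finite and bounded below, equality holds for $P\propto e^{-\beta\ell}P_w$.

Applied to the cost itself, (GVP) lets the information budget be spent on any change of the noise law, including changes that no controller can produce. We add terms that put a price on such changes.

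**Definition 2 (Multiplier).** A *multiplier* is a real Borel function $M(\xi,v,u)$, continuous in $v$, with $\mathbb E_\pi M=0$ for every controller of finite cost.

For a multiplier $M$ and a number $I\ge0$, define
$$\ell_M(\xi,u)=J(\xi,u)+\inf_vM(\xi,v,u),$$
$$B(M,I)=\sup_{\beta>0}\Big\{\inf_u\mathbb F_\beta[\ell_M(\cdot,u)]-\frac I\beta\Big\}. \tag{3}$$
For a set $\mathcal M$ of multipliers containing $0$, define
$$J_{\mathcal M}=\inf\Big\{c\ge0:\ \sup_{M\in\mathcal M}B(M,\bar I(c))\le c\Big\}. \tag{4}$$
For separable costs, $B(0,I)$ is the TRFE bound [3, Thm. 1]. The number $J_{\rm sc}:=J_{\{0\}}$ coincides with the fixed point of [3, Thm. 2], since $B(0,\bar I(c))-c$ is strictly decreasing in $c$.

**Theorem 1 (Corrected Bound).** *Let $M\in\mathcal M$.*

*(i) If $\sum_t\mathbb I_\pi[x_t;y_t]\le I$, then $B(M,I)\le\mathbb J[\pi]$.*

*(ii) $J_{\rm sc}\le J_{\mathcal M}\le J^\star$.*

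*(iii) If $J+M\ge\gamma$ everywhere, then $\gamma\le J_{\mathcal M}$. The consequence $\gamma\le J^\star$ holds even without a budget.*

*Proof.* (i) We may assume $\mathbb J[\pi]<\infty$. Since $u$ is a function of $y$, and $(\xi,y_{0:t-1})\to x_t\to y_t$ is a Markov chain,
$$\mathbb I[\xi;u]\le\sum_t\mathbb I[\xi;y_t\mid y_{0:t-1}]\le\sum_t\mathbb I[(\xi,y_{0:t-1});y_t]\le I.$$
Apply (GVP) to the conditional law of $\xi$ given $u$, and average over $u$:
$$\mathbb J[\pi]=\mathbb E_\pi[J+M]\ge\mathbb E_\pi\ell_M\ge\inf_u\mathbb F_\beta[\ell_M(\cdot,u)]-I/\beta.$$

(ii) By (i), every finite cost $c=\mathbb J[\pi]$ lies in the set in (4). That set shrinks as $\mathcal M$ grows.

(iii) Letting $\beta\to\infty$ gives $B(M,I)\ge\gamma$ for every $I$. Taking expectations gives $\gamma\le J^\star$ directly. ∎

We use three kinds of multipliers. The *noise multipliers* $\phi(z)-\mathbb E\phi$ have mean zero because the law of $z$ is fixed. The *causality multipliers*
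$$\mathcal C_t\chi=\chi-\mathbb E_{v_t}\chi,\qquad \chi=\chi(\xi,v_{0:t},u_{0:t-1}),$$
are the martingale penalties of [7], [8].

The third kind expresses that the controller learns about $\xi$ only through $y$. For a bounded test function $\psi(\xi,o_t)$ and an independent copy $\xi'\sim P_w$, the *replica multiplier* is
$$\mathcal R_t\psi=\mathbb E_{\xi'}\big[L_t(\xi',o_t)\,\{\psi(\xi,o_t)-\psi(\xi',o_t)\}\big]. \tag{5}$$
It equals $Z_t(\psi-P_t[\psi])$, so its mean is zero by (2). This is a form of the Nishimori identity [14]. Since (5) involves no normalization, one extra open-loop rollout estimates it without bias.

## IV. Closing the Gap with Finitely Many Multipliers

### A. The Hierarchy

Put $g_t=H_{t+1}$ for $-1\le t<T$, and $g_T=J$. Each $g_t$ is a function of $(\xi,u_{0:t})$. For $k=1,2,4,8,\dots$, say that a real trigonometric polynomial has *level $k$* if every coordinate of every frequency lies in $k^{-1}\mathbb Z\cap[-k,k]$. Let $\mathcal M_k$ be the linear span of

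- $M_0=e^{|v|^2/4}-2^{\bar p/2}$;
- $\mathcal C_t\chi$, for $0\le t\le T$ and $\chi$ of level $k$ in $(o_{t-1},y_t)$;
- $\mathcal R_t\psi$, for $-1\le t\le T$ and $\psi$ of level $k$ in $(g_t,o_t)$.

These spaces are nested. Write $J_k=J_{\mathcal M_k}$. The following lemma explains the choice of test functions.

**Lemma 1 (Realization).** *Let $\mu$ be a probability law of $(\xi,v,u)$ with the following properties.*

*(a) For $-1\le t\le T$, the conditional law of $g_t$ given $o_t$ is its law under $P_t(\cdot\mid o_t)$.*

*(b) For $0\le t\le T$, the conditional law of $y_t$ given $o_{t-1}$ is that of $g_{t-1}$ given $o_{t-1}$, convolved with $\mathcal N(0,I_p)$.*

*Then $\int J\,d\mu\ge J^\star$.*

*Proof.* Use the conditional laws of $u_t$ given $(o_{t-1},y_t)$ under $\mu$ as a randomized controller. By (2), its closed loop also satisfies (a) and (b). These conditions prescribe the kernels from $o_{t-1}$ to $y_t$ and from $o_T$ to $J$. By induction on $t$, the pair $(o_T,J)$ has the same law in the closed loop as under $\mu$.

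Now generate the controller's randomness from independent uniform seeds. Each value of the seeds gives a deterministic controller, so $\int J\,d\mu$ is an average of numbers that are at least $J^\star$. ∎

### B. Convergence

**Assumption 1 (Continuity and Coercivity).** For each $u$, the rollout $(J,H)$ is continuous at $(\xi,u)$ for $P_w$-almost every $\xi$. Moreover, either $\mathbb U$ is compact or $\inf_\xi J(\xi,u)\to\infty$ as $|u|\to\infty$.

The first condition permits switches and resets, provided that each fixed input meets a discontinuity with probability zero.

**Theorem 2 (No Gap in the Limit).** *Under Assumption 1, for every budget,*
$$J_{\rm sc}\le J_1\le J_2\le J_4\le\cdots\le J^\star,\qquad\lim_{k\to\infty}J_k=J^\star.$$

*Proof.* The inequalities follow from Theorem 1 and the nesting. Set $I=\bar I(J^\star)+1$ and $b_k=\sup_{M\in\mathcal M_k}B(M,I)$. Since $B(M,\cdot)$ is nonincreasing, (4) gives $J_k\ge\min(J^\star,b_k)$. It suffices to prove that $b=\sup_kb_k\ge J^\star$, and we may assume $b<\infty$.

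For a law $\mu$ of $(\xi,v,u)$, or of $(\xi,u)$ alone, let
$$\mathcal I(\mu)=\mathbb D[\mu_{\xi,u}\|P_w\otimes\mu_u].$$
Let $\mathcal A$ be the set of laws of $(\xi,v,u)$ with $\mathcal I(\mu)\le I$. Relative entropy is jointly convex and weakly lower semicontinuous, and its sublevel sets in the first argument are compact [15, Lemma 1.4.3]. Thus $\mathcal A$ is convex and weakly closed, and its $\xi$-marginals are tight.

Fix $\eta>0$. Enumerate as $M_1,M_2,\dots$ the causality and replica multipliers generated by the sines and cosines of all levels. Each is bounded.

*Step 1: duality in the temperature.* Let $M=\eta M_0+\sum_{j=1}^n\alpha_jM_j$. We claim that
$$B(M,I)\ge\inf_{\mu\in\mathcal A}\int(J+M)\,d\mu. \tag{6}$$
The difference $\ell_M-J$ is bounded. Hence
$$\vartheta(s)=\inf\Big\{\int\ell_M\,d\nu:\ \mathcal I(\nu)\le s\Big\},$$
where $\nu$ ranges over laws of $(\xi,u)$, is finite, convex and nonincreasing on $[0,\infty)$. Attach to each $(\xi,u)$ the first rational $v$, in a fixed enumeration, that minimizes $M$ within a given tolerance. This shows that $\vartheta(I)$ is at least the right side of (6).

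Let $-\tau\le0$ be a subgradient of $\vartheta$ at $I>0$. For any $u$ and any $\beta$ with $1/\beta>\tau$, take $\nu\propto e^{-\beta\ell_M}P_w\otimes\delta_u$. Equality in (GVP) gives
$$\mathbb F_\beta[\ell_M(\cdot,u)]=\int\ell_M\,d\nu+\frac{\mathcal I(\nu)}\beta\ge\vartheta(\mathcal I(\nu))+\tau\,\mathcal I(\nu)\ge\vartheta(I)+\tau I.$$
Take the infimum over $u$, subtract $I/\beta$, and let $1/\beta\downarrow\tau$. This proves (6).

*Step 2: compactness.* Every $\mu\in\mathcal A$ satisfies $\mu_{\xi,u}\ll P_w\otimes\mu_u$. By Assumption 1 and Fubini's theorem, it gives no mass to the discontinuity set of $(J,H)$. The expectations over $\xi'$ in (5) are continuous in $o_t$ by dominated convergence. So each $M_j$ is continuous $\mu$-almost everywhere.

By the portmanteau theorem, $\mu\mapsto\int M_j\,d\mu$ is continuous on $\mathcal A$ for $j\ge1$, and
$$\mathcal E(\mu)=\int(J+\eta M_0)\,d\mu\ \ge\ -\eta2^{\bar p/2}$$
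is lower semicontinuous on $\mathcal A$. A bound on $\mathcal E$ makes the laws of $v$ and $u$ tight. Hence $\mathcal E$ has compact sublevel sets in $\mathcal A$.

*Step 3: choosing the coefficients.* By Step 2, some $\mu_n$ minimizes
$$\mathcal E(\mu)+n\sum_{j=1}^n\Big(\int M_j\,d\mu\Big)^2$$
over $\mathcal A$. Put $\alpha_j=2n\int M_j\,d\mu_n$. Differentiating along segments that start at $\mu_n$ shows that $\mu_n$ also minimizes $\mathcal E(\mu)+\sum_{j\le n}\alpha_j\int M_j\,d\mu$. By (6),
$$b\ge\mathcal E(\mu_n)+2n\sum_{j=1}^n\Big(\int M_j\,d\mu_n\Big)^2.$$
Therefore $(\mu_n)$ has a limit point $\mu\in\mathcal A$ with $\mathcal E(\mu)\le b$ and $\int M_j\,d\mu=0$ for all $j\ge1$.

*Step 4: identifying the limit.* For all dyadic frequencies $\theta,\theta'$,
$$\int e^{i\theta'\cdot o_t}\,Z_t\,\big(e^{i\theta\cdot g_t}-P_t[e^{i\theta\cdot g_t}]\big)\,d\mu=0,$$
$$\int e^{i\theta'\cdot o_{t-1}}\big(e^{i\theta\cdot y_t}-e^{-|\theta|^2/2}e^{i\theta\cdot g_{t-1}}\big)\,d\mu=0.$$
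By continuity these hold for all $\theta'$. A finite complex measure is determined by its Fourier transform, and $Z_t>0$. So the two expressions in parentheses have conditional mean zero given $o_t$ and $o_{t-1}$, respectively. This holds almost surely for all dyadic $\theta$ at once, which identifies the conditional laws as those in Lemma 1.

Thus $b\ge\mathcal E(\mu)\ge J^\star-\eta2^{\bar p/2}$. Let $\eta\downarrow0$. ∎

The limit does not depend on the quality of the budget. In the proof, the budget serves only to keep the relaxed laws tight and to stop them from charging the discontinuities.

### C. Rate of Convergence

**Assumption 2 (Bounded, Lipschitz in Mean).** There is a constant $\Lambda$ such that $|u|,J,|H|\le\Lambda$ for all $\xi$ and $u\in\mathbb U^{T+1}$, and
$$\mathbb E_\xi\big[\,|J(\xi,u)-J(\xi,u')|+|H(\xi,u)-H(\xi,u')|\,\big]\le\Lambda|u-u'|.$$

Jumps are still allowed if changing $u$ to $u'$ triggers them with probability $O(|u-u'|)$.

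**Theorem 3 (Rate).** *Under Assumption 2, $0\le J^\star-J_k\le C/k$, where $C$ depends only on $\Lambda,T,p,m$.*

*Proof.* We write the ideal penalty of [7], [8] in terms of $\mathcal C_t$ and $\mathcal R_t$, and then approximate it. Constants $C$ depend only on $\Lambda,T,p,m$. Since $J^\star\le\Lambda$ and $J_k\ge0$, we may assume $k\ge\Lambda$.

*Step 1: the ideal penalty.* Let $W_T(g,o_T)$ be $g$ clipped to $[0,\Lambda]$. Define, backward in time,
$$Q_t(o_t)=P_t[W_t(g_t,o_t)],\qquad V_t(o_{t-1},y_t)=\min_{u_t\in\mathbb U}Q_t(o_t),$$
$$W_{t-1}(g,o_{t-1})=\mathbb E_{v_t}V_t(o_{t-1},g+v_t).$$
Each of these functions $F$ takes values in $[0,\Lambda]$. We claim that each satisfies
$$|F(\omega)-F(\omega')|\le Ce^{C|\omega|}|\omega-\omega'|, \tag{7}$$
where $\omega$ denotes its argument. By boundedness, only $|\omega-\omega'|\le2$ needs checking.

The function $e^{|y_{0:t}|^2/2}L_t$ lies between $e^{-C(1+|o_t|)}$ and $e^{C(1+|o_t|)}$. By Assumption 2, its increments in $o_t$ of size at most $2$ obey (7) in the norm of $L^1(P_w)$. Both facts pass to the density $L_t/Z_t$. Together with the mean Lipschitz bound on $g_t$, they carry (7) from $W_t$ to $Q_t$. Minimization over $u_t$ and Gaussian averaging preserve (7), which proves the claim. The same two facts give
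$$|Z_t(o)/Z_t(o')-1|\le Ce^{C|o|}|o-o'|\qquad\text{for }|o-o'|\le2. \tag{8}$$

Evaluate $W_t$ at $g=g_t$. Then $\mathcal R_t(W_t/Z_t)=W_t-Q_t$ and $\mathcal C_tV_t=V_t-W_{t-1}$. These terms are bounded and have mean zero under every controller. Their sum
$$N=\sum_{t=-1}^T\mathcal R_t(W_t/Z_t)+\sum_{t=0}^T\mathcal C_tV_t$$
telescopes to give $J-N=Q_{-1}+\sum_{t=0}^T(Q_t-V_t)$. As $Q_t$ is continuous and $\mathbb U$ is compact, Borel minimizers exist. The controller they define has cost $Q_{-1}$. Hence
$$J-N\ge Q_{-1}\ge J^\star\quad\text{everywhere}. \tag{9}$$

*Step 2: an approximation operator.* Let $F$ be a bounded Borel function of $D$ real variables, with its control arguments in $\mathbb U$. Extend it to $\mathbb R^D$ through a Borel nearest-point map onto $\mathbb U$. Restrict it to $[-\pi k,\pi k)^D$ and extend periodically. Finally, convolve with $k^DK(k\,\cdot)$, where $K$ is a fixed real Schwartz function with integral one and Fourier support in $[-1,1]^D$.

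The result $A_kF$ has level $k$, and $\|A_kF\|_\infty\le C\|F\|_\infty$. Suppose that $\omega$ is in the original domain, that $\|\omega\|_\infty\le k$, and that $|F(\omega')-F(\omega)|\le\lambda|\omega'-\omega|$ for $|\omega'-\omega|\le2$. Then
$$|A_kF(\omega)-F(\omega)|\le C\big(\lambda/k+k^{-5}\|F\|_\infty\big). \tag{10}$$
Indeed, for $|s|\le1$ the point $\omega+s$ lies in the cube and projects to within $2|s|$ of $\omega$. On $|s|>1$, the kernel has absolute mass at most $Ck^{-5}$.

*Step 3: the factor $1/Z_t$.* This factor is unbounded, so set $\delta=k^{-4}$ and $\psi_t=W_t/(Z_t+\delta)$. Then $\|\psi_t\|_\infty\le\Lambda k^4$. In the estimates for time $t$, abbreviate $y_{0:t}$ to $y$, and let $\omega=(g,o)$ with $|g|\le\Lambda$. By (7) and (8), for $|\omega'-\omega|\le2$,
$$Z_t(o)\,|\psi_t(\omega')-\psi_t(\omega)|\le|W_t(\omega')-W_t(\omega)|+\Lambda\Big|\frac{Z_t(o)}{Z_t(o')}-1\Big|\le Ce^{C|y|}|\omega'-\omega|.$$
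Since $Z_t\ge e^{-(|y|+\Lambda)^2/2}$, we also have
$$|Z_t\psi_t-W_t|\le\frac{\Lambda\delta}{Z_t+\delta}\le\Lambda(\delta/Z_t)^{1/4}\le\frac\Lambda k\,e^{(|y|+\Lambda)^2/8}.$$
For $|y|\le k$, these estimates, (7) and (10) yield
$$|Z_tA_k\psi_t-W_t|\le\frac Ck\,e^{|y|^2/6},\qquad|A_kV_t-V_t|\le\frac Ck\,e^{C|y|}. \tag{11}$$
For $|y|>k$, the left sides are at most $Ck^4$ and $C$, so (11) holds there too.

*Step 4: conclusion.* Let $N_k=\sum_t\mathcal R_tA_k\psi_t+\sum_t\mathcal C_tA_kV_t\in\mathcal M_k$. The first bound in (11) is uniform in $g$, so it survives averaging under $P_t$. The second survives Gaussian averaging over $v_t$. Since $|y|\le|v|+\Lambda$,
$$|N_k-N|\le(C_1/k)\,e^{|v|^2/4}$$
for some $C_1=C_1(\Lambda,T,p,m)$. By (9), the multiplier $M=-N_k+(C_1/k)M_0$ satisfies $J+M\ge J^\star-C_12^{\bar p/2}/k$. Apply Theorem 1(iii). ∎

**Remark 1 (Size).** The dimension of $\mathcal M_k$ is at most $1+(2T+3)(2k^2+1)^{(p+m)(T+1)+1}$. This is independent of the state dimension but exponential in the horizon. Evaluating (3) also requires global minimization, as in [3]. The next section removes that requirement for smooth systems.

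## V. Certification Without Convexity

### A. Stein Multipliers

Throughout this section, $P_w=\mathcal N(0,I_d)$, and $H$ and $G=\partial_\xi H$ are continuous. For $\psi(\xi,v_{0:t},u_{0:t})$ continuously differentiable in $z$, define
$$\mathcal S_{t,i}\psi=(\partial_{\xi_i}\psi-\xi_i\psi)-\sum_{s\le t}(\partial_{\xi_i}H_s)^{\mathsf T}(\nabla_{v_s}\psi-v_s\psi).$$
Put $\rho_t=e^{-|\xi|^2/2}L_t$. In the coordinates $(\xi,o_t)$, the chain rule gives
$$\mathcal S_{t,i}\psi=\rho_t^{-1}\,\partial_{\xi_i}(\rho_t\psi). \tag{12}$$

**Lemma 2.** *If $\psi$ and $\mathcal S_{t,i}\psi$ are integrable under a controller $\pi$, then $\mathbb E_\pi\mathcal S_{t,i}\psi=0$.*

*Proof.* The density of $(\xi,y_{0:t})$ is proportional to $\rho_t$, evaluated at $u=\pi(y)$. For fixed $y$, the controls do not vary with $\xi$. On almost every line in the direction $\xi_i$, both $\rho_t\psi$ and its derivative are integrable, so the derivative integrates to zero. ∎

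This is Stein's integration by parts [16], which also underlies the van Trees inequality [17]. The controller is never differentiated, and evaluating $\mathcal S_{t,i}\psi$ needs only one rollout and its Jacobian.

### B. A Convergent Semidefinite Hierarchy

**Assumption 3 (Polynomial Growth).** The set $\mathbb U$ is compact, $J$ is continuous, and $J$ and $|G|$ are bounded by a polynomial in $|\xi|$.

A *lift* consists of auxiliary variables $a=a(\xi,u)$, continuous in $(\xi,u)$, and at most countably many polynomials $e_1,e_2,\dots$ in $(\xi,u,a)$, such that:

- the inequalities $e_i\ge0$ define the graph of $a$ over $\mathbb R^d\times\mathbb U^{T+1}$;
- on this graph, $J$ and $G$ equal specified polynomials, denoted by the same letters;
- $e_1=C(1+|\xi|^2)^\kappa-|u|^2-|a|^2$ for a constant $C$ and an integer $\kappa\ge0$.

Under Assumption 3 a lift always exists. Take $a=(J,G)$, and write the complement of the graph as a countable union of open balls. For polynomial data, with $\mathbb U$ defined by finitely many polynomial inequalities, the states and their Jacobians give a finite lift.

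Let $\mathcal P$ be the span of the noise, causality and Stein multipliers whose test functions are polynomials in $(z,u)$. Its elements are polynomials in $(z,u,a)$. Let $\gamma_n$ be the supremum of the numbers $\gamma$ for which
$$J+M-\gamma=\sigma_0+\sum_{i\le n}\sigma_ie_i, \tag{13}$$
where $M\in\mathcal P$, the $\sigma_i$ are sums of squares, and the test functions and the $\sigma_i$ have degree at most $2n$. This is a finite semidefinite program.

**Theorem 4 (Semidefinite Certificates).** *In the Gaussian setting of this section, under Assumption 3 and for any lift, every $\gamma$ feasible in (13) is a lower bound on $J^\star$, and $\gamma_n\uparrow J^\star$.*

We use Putinar's theorem [18] in the following form. Suppose a linear functional on $\mathbb R[x]$ maps $1$ to $1$ and is nonnegative on $r^2$ and $r^2e_i$ for all polynomials $r$, where $e_1=R-|x|^2$. Then it is integration against a unique probability measure on $\bigcap_i\{e_i\ge0\}$. Uniqueness extends this from finite to countable families. Because the noise is unbounded, we apply the theorem for each noise value separately, in the spirit of [19], [20].

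*Proof.* All elements of $\mathcal P$ are integrable under every controller. Validity thus follows from Lemma 2 and Theorem 1(iii).

Let $\mathcal Q$ be the cone of all right sides of (13), with $n$ arbitrary, and put $\mathcal K=\mathcal Q+\mathcal P$. Then $\gamma_n$ increases to $\gamma_\infty=\sup\{\gamma:J-\gamma\in\mathcal K\}$. We must show that $\gamma_\infty\ge J^\star$.

*Step 1: a separating functional.* We claim that for each polynomial $q$ there is $b\in\mathbb R[z]$ with $b-q^2\in\mathcal Q$. Whenever such a $b$ exists, it can be replaced by the square $((1+b)/2)^2$. The claim holds for constants and, by the form of $e_1$, for coordinates. It passes to sums and products because
$$2b+2b'-(q+q')^2=2(b-q^2)+2(b'-q'^2)+(q-q')^2,$$
$$bb'-q^2q'^2=b'(b-q^2)+q^2(b'-q'^2).$$
This proves the claim. It follows that $\frac12(1+b)-q=\frac12(b-q^2)+\frac12(1-q)^2\in\mathcal Q$. Adding a noise multiplier gives $\frac12(1+\mathbb Eb)-q\in\mathcal K$.

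Hence $\Psi(q)=\inf\{c:c-q\in\mathcal K\}$ is less than $+\infty$. It is at least $\mathbb E_\pi q$ for any controller $\pi$, and it is sublinear. The Hahn–Banach theorem gives a linear functional $\mathcal L\le\Psi$ with $\mathcal L(-J)=\Psi(-J)$. Thus
$$\mathcal L(J)=\gamma_\infty,\qquad\mathcal L(1)=1,\qquad\mathcal L\ge0\text{ on }\mathcal Q,\qquad\mathcal L=0\text{ on }\mathcal P.$$
In particular, $\mathcal L$ is the Gaussian expectation on $\mathbb R[z]$.

*Step 2: a representing measure.* For $b\in\mathbb R[z]$, the Cauchy–Schwarz inequality gives $\mathcal L(bq)^2\le\mathbb E[b^2]\,\mathcal L(q^2)$. Polynomials are dense in Gaussian $L^r$ for $1\le r<\infty$. So there is a unique $\lambda_q\in L^2$ with
$$\mathcal L(bq)=\mathbb E[b(z)\lambda_q(z)]\qquad\text{for all }b\in\mathbb R[z].$$
Clearly $\lambda_1=1$. Next, $\lambda_{z_iq}=z_i\lambda_q$, because the difference lies in $L^{3/2}$ and annihilates all polynomials. If $q\in\mathcal Q$, then $\mathbb E[b^2\lambda_q]\ge0$ for all $b$. Approximating indicators by polynomials in $L^4$ shows that $\lambda_q\ge0$.

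Fix Borel versions of $\lambda_q$ for monomials and extend linearly. Outside a single null set, the identities above hold for all $q$, and positivity holds for $q=r^2$ and $q=r^2e_i$ whenever $r$ has rational coefficients. By continuity in the coefficients, it then holds for real $r$.

For each remaining $z$, the number $\lambda_q(z)$ depends only on the polynomial $q(z,\cdot,\cdot)$ in $(u,a)$. By Putinar's theorem, it is the integral of that polynomial against a probability measure on the graph of $a(\xi,\cdot)$. These measures depend measurably on $z$, since their moments do and polynomials are dense in $C(\mathbb U^{T+1})$. Averaging over $z$ gives a law $\mu$ of $(z,u)$, with standard Gaussian $z$-marginal, such that $\mathcal L(q)=\int q\,d\mu$ for all $q$.

*Step 3: realization.* The identities $\int\mathcal C_t\chi\,d\mu=0$ and $\int\mathcal S_{t,i}\psi\,d\mu=0$ hold for polynomial test functions. They extend to complex exponentials by Taylor expansion. Dominated convergence applies because $z$ is Gaussian, $u$ is bounded and $G$ grows polynomially. The first identity then shows that $v_t$ is standard Gaussian and independent of $(\xi,v_{0:t-1},u_{0:t-1})$. This gives condition (b) of Lemma 1.

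By Fourier inversion, the second identity extends to smooth compactly supported $\psi$. It then extends to all continuous compactly supported $\psi$ with continuous $z$-gradient. Indeed, a partition of unity in $u$ and mollification in $z$ approximate such a $\psi$ and its $z$-gradient uniformly, on a common compact support.

We may therefore take $\psi=\varphi(\xi)\varphi'(o_t)/\rho_t$ for any two smooth compactly supported functions $\varphi,\varphi'$. By (12),
$$\int\partial_i\varphi(\xi)\,\varphi'(o_t)\,\rho_t^{-1}\,d\mu=0\qquad\text{for all }i.$$
A distribution on $\mathbb R^d$ with zero gradient is constant. So the locally finite measure $\rho_t^{-1}\mu_{\xi,o_t}$ is the product of Lebesgue measure in $\xi$ and a measure in $o_t$. The conditional law of $\xi$ given $o_t$ is thus (2), which gives condition (a) for $t\ge0$. For $t=-1$, it holds because $\xi\sim P_w$.

Lemma 1 now yields $\gamma_\infty=\int J\,d\mu\ge J^\star$. ∎

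Thus, in this setting, every cost specification below $J^\star$ is refuted by a finite polynomial identity. The matched noise and semiconvexity required by [3, Thm. 3] are not needed.

### C. Accuracy at the Lowest Degree

Stein multipliers with linear test functions already suffice in two standard regimes.

**Theorem 5 (LQG and Small Noise).** *Let $P_w=\mathcal N(0,I_d)$, $\mathbb U=\mathbb R^m$ and $J\ge r|u|^2$ for some $r>0$.*

*(i) If $J$ is quadratic and $H$ is affine, there is a quadratic multiplier $M\in\mathcal P$ such that $J+M-J^\star$ is a sum of squares of affine functions.*

*(ii) Suppose that $J\in C^3$ and $H\in C^2$ have polynomially bounded derivatives, that $H$ is globally Lipschitz, and that $J(0,0)=0$. Multiply both $\xi$ and $v$ by $\varepsilon\in(0,1]$, and let $J^\star(\varepsilon)$ be the resulting optimal cost. Then the bound $\gamma(\varepsilon)$ in (16) satisfies*
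$$\gamma(\varepsilon)\le J^\star(\varepsilon)\le\gamma(\varepsilon)+C\varepsilon^4,$$
*with $C$ independent of $\varepsilon$. If the linearized problem has positive optimal cost, then $\gamma(\varepsilon)/J^\star(\varepsilon)=1-O(\varepsilon^2)$.*

*Proof.* (i) Write $H=H(0,0)+G\xi+\Theta u$, with $\Theta$ strictly block lower triangular. The purified output [21] is
$$\zeta=y-H(0,0)-\Theta u=G\xi+v.$$
A Cholesky factorization in reverse order gives $J=|\Gamma u+b(\xi)|^2+q(\xi)$. Here $\Gamma$ is lower triangular, $\Gamma^{\mathsf T}\Gamma\succeq rI$, $b$ is affine and $q$ is quadratic. Put $\hat b_t=\mathbb E[b_t\mid\zeta_{0:t}]$ and $e=b-\hat b$. Then $\hat b=\mathbb Eb+K\zeta$ with $K$ block lower triangular.

The linear forms in $z$ that are uncorrelated with $\zeta_{0:t}$ make up a space of dimension $d+p(T-t)$. The entries of $\xi-G^{\mathsf T}v$ and of $v_{t+1:T}$ lie in this space and are linearly independent, so they form a basis. Expand $e_t$ in this basis. Since $(\Gamma u)_t$ involves only $u_{0:t}$,
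$$2e^{\mathsf T}\Gamma u=(\xi-G^{\mathsf T}v)^{\mathsf T}Au+v^{\mathsf T}Du$$
for a matrix $A$ and a strictly block lower triangular matrix $D$. Define
$$M'=-(\xi-G^{\mathsf T}v)^{\mathsf T}Au-v^{\mathsf T}Du=\sum_i\mathcal S_{T,i}(Au)_i-\sum_t\mathcal C_t\big[v_t^{\mathsf T}(Du)_t\big]. \tag{14}$$
Finite cost implies $\mathbb E_\pi|u|^2<\infty$, so $M'$ is a multiplier. With $\bar u=-\Gamma^{-1}\hat b$ and $\phi=2e^{\mathsf T}\hat b+|e|^2+q$, we obtain
$$J+M'=|\Gamma(u-\bar u(z))|^2+\phi(z). \tag{15}$$
The equation $\Gamma u=-\mathbb Eb-K(y-H(0,0)-\Theta u)$ can be solved forward in time. It defines a controller with $u=\bar u$. Hence $J^\star=\mathbb E\phi$, and $M=M'-(\phi-\mathbb E\phi)$ has the stated property.

(ii) Rescale controls and outputs by $\varepsilon$, and costs by $\varepsilon^2$. This gives a problem with standard noises and rollout
$$J^\varepsilon(\xi,u)=\varepsilon^{-2}J(\varepsilon\xi,\varepsilon u),\qquad H^\varepsilon(\xi,u)=\varepsilon^{-1}\big(H(\varepsilon\xi,\varepsilon u)-H(0,0)\big).$$
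The origin minimizes $J$, so the limits $J^0,H^0$ as $\varepsilon\to0$ exist. They define the *linearized problem*, which satisfies the hypotheses of (i). Take $A,D,\Gamma,K,\bar u,\phi$ from that problem.

Let $M^\varepsilon$ be (14) with $G$ replaced by $G^\varepsilon=\partial_\xi H^\varepsilon$. Since $H$ is Lipschitz, $|M^\varepsilon|\le C|z||u|$, and $M^\varepsilon$ is a multiplier by Lemma 2. Put $\ell^\varepsilon=J^\varepsilon+M^\varepsilon$ and
$$\gamma(\varepsilon)=\varepsilon^2\,\mathbb E_z\min_u\ell^\varepsilon(z,u). \tag{16}$$
Subtracting the noise multiplier generated by $\min_u\ell^\varepsilon$ makes this an instance of Theorem 1(iii). Thus $\gamma(\varepsilon)\le J^\star(\varepsilon)$.

Below, $R$ denotes polynomials with nonnegative coefficients that do not depend on $\varepsilon$. By (15),
$$\ell^\varepsilon=|\Gamma(u-\bar u)|^2+\phi+\Delta^\varepsilon,\qquad\Delta^\varepsilon=J^\varepsilon-J^0+v^{\mathsf T}(G^\varepsilon-G^0)Au.$$
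Taylor's theorem gives
$$|\Delta^\varepsilon|+|\nabla_u\Delta^\varepsilon|+|H^\varepsilon-H^0|\le\varepsilon R(|z|+|u|).$$
A minimizer $u^\circ$ of $\ell^\varepsilon(z,\cdot)$ satisfies $r|u^\circ|^2-C|z||u^\circ|\le J^\varepsilon(\xi,0)$, so $|u^\circ|\le R(|z|)$. Consequently,
$$\ell^\varepsilon(z,u^\circ)-\ell^\varepsilon(z,\bar u)\ge r|u^\circ-\bar u|^2-\varepsilon R(|z|)\,|u^\circ-\bar u|\ge-\frac{\varepsilon^2R(|z|)^2}{4r}. \tag{17}$$

Now run the linear controller from (i) on the nonlinear system, and call its input $u^\pi$. The maps $H^\varepsilon$ are uniformly Lipschitz, strictly causal in $u$, and zero at the origin. Induction on $t$ gives $|u^\pi|\le C|z|$. Moreover,
$$u^\pi-\bar u=-\Gamma^{-1}K\,(H^\varepsilon-H^0)(\xi,u^\pi),$$
so $|u^\pi-\bar u|\le\varepsilon R(|z|)$. It follows that $\ell^\varepsilon(z,u^\pi)-\ell^\varepsilon(z,\bar u)\le\varepsilon^2R(|z|)$.

Combine this with (17) and take expectations. Since $M^\varepsilon$ has mean zero, this controller costs at most $\gamma(\varepsilon)+C\varepsilon^4$ in the original units. Finally, (17) and the bound on $\Delta^\varepsilon$ give $\gamma(\varepsilon)=\varepsilon^2\mathbb E\phi+O(\varepsilon^3)$, and $\mathbb E\phi$ is the optimal linearized cost. ∎

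## VI. Examples

### A. Scalar Linear-Quadratic-Gaussian Control

The first example of [3] has $x_{t+1}=0.95x_t+u_t+w_t$, $x_0=0$, $\operatorname{Var}w_t=0.01$, $T=100$ and stage cost $x^2+u^2$. The state is observed in noise of variance $\sigma_v^2$. Fresh process noise contributes at least $0.01$ per step, so $J^\star\ge1$. The zero input costs less than $10.3$.

Scaling the process noise by $e^{-I/100}$ has relative entropy at most $I$. By (GVP), $B(0,I)\le10.3\,e^{-I/50}$. Both budgets constructed in [3] are at least $\frac{101}2\log(1+c/(101\sigma_v^2))$. Hence $B(0,\bar I(c))\le1041\sigma_v^2/c$, and
$$J_{\rm sc}/J^\star\le33\,\sigma_v.$$
This ratio tends to zero as the sensor improves. The certificate of Theorem 5(i) equals $J^\star$ for every $\sigma_v>0$.

### B. Two Sensors with the Same Information

Knowing the exact information would not repair such bounds. Let $T=1$, $x_0\sim\mathcal N(0,I_3)$, $x_1=(0,0,\lambda(x_0^{(1)}+u_0))$ and $c_t=|x|^2+u^2$. Compare the sensors $h=\lambda x^{(1)}$ and $h=\lambda x^{(2)}$.

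Under every controller, each sensor supplies $\frac12\log(1+\lambda^2)$ nats at time $0$ and none at time $1$. Their directed informations agree as well. With the first sensor, the input $u_0=-\mathbb E[x_0^{(1)}\mid y_0]$, $u_1=0$ costs less than $5$. With the second, $J^\star=3+\lambda^2$.

Any valid bound that knows the sensor only through these amounts is therefore below $5$ on both problems. Theorem 5(i) is exact on both.

### C. Control That Changes the Information

Let $T=1$, $\xi\sim\mathcal N(0,1)$, $y_0=v_0$ and $y_1=u_0\xi+v_1$. Take $J=\alpha^2u_0^2+(u_1-\xi)^2$ with $0<\alpha<1$, so that the controller must pay to observe $\xi$. With $s=\xi-u_0v_1$ and $\psi=\xi-u_1$,
$$J+2\alpha(1-s\psi)+\alpha^2(s^2-1-u_0^2)=2\alpha-\alpha^2+(\psi-\alpha s)^2.$$
Here $1-s\psi=\mathcal S_{1,1}\psi$ and $s^2-1-u_0^2=\mathcal C_1(s^2)+(\xi^2-1)$ are multipliers. This identity is the van Trees argument written as one square, and it proves $J^\star\ge2\alpha-\alpha^2$. The controller with $u_0=\sqrt{1/\alpha-1}$ and $u_1=\mathbb E[\xi\mid y_1]$ attains the bound.

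### D. Dubins Car Tracking

In the second example of [3], let $u$ be the deviation of the turn rate from its feedforward value. Reducing $u_t$ modulo $2\pi/\Delta t$ changes neither the positions nor the state cost, and it does not increase the control cost. So we may impose $|u_t|\le\pi/\Delta t$ without changing $J^\star$. Assumptions 1–3 then hold, and Theorems 2–4 apply at every positive noise level.

Suppose also that the reference is the noise-free trajectory of the feedforward input. Theorem 5(ii) then applies to the unconstrained problem, and the heading cost makes the linearized optimum positive. As the two noise levels shrink in a fixed ratio, (16) and the cost of the linear controller agree up to a factor $1-O(\varepsilon^2)$. For comparison, [3] reports a bound of about 10% of its baseline controller's cost at $\sigma_v=\sigma_w=0.1$. Our statement is asymptotic, and we have not evaluated (16) at that noise level.

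## VII. Conclusion

Zero-mean corrections turn the free energy bound of [3] into a hierarchy that converges to the optimal output-feedback cost under Assumption 1, with error $O(1/k)$ under Assumption 2. For smooth systems with Gaussian noise, Stein multipliers give convergent semidefinite certificates under Assumption 3. With unconstrained, quadratically penalized controls, they are exact at degree two for LQG problems.

Several questions remain open. We have no rate for the semidefinite hierarchy, our constants depend on the horizon, and we have not tested the bounds numerically. A useful next step would be to find conditions under which test functions on short time windows suffice, since that would remove the exponential dependence on the horizon.
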